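# A Short Proof of the Polynomial Time Learnability of Simple Deterministic Languages from MAT and a Representative Sample

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Tajima, Tomita and Wakatsuki (2000) showed that simple deterministic languages can be learned in polynomial time from membership queries, equivalence queries and a representative sample. We give a short, self-contained proof of their theorem. The learner lists polynomially many candidate rules, which include all rules of the target grammar. It then deletes one rule for each counterexample and never deletes a target rule. The proof consists of two lemmas: a form of Ishizaka's (1990) lemma on nonterminals, proved here in full, and a lemma which finds the rule to delete.

***key words:*** *learning via queries, simple deterministic languages, representative sample, MAT learning, rule elimination*

## 1. Introduction

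A minimally adequate teacher (MAT) answers membership queries and equivalence queries. Angluin [2] proved that such a teacher suffices to learn regular languages in polynomial time. Ishizaka [5] obtained a polynomial time learner for simple deterministic languages, but its hypotheses are context-free grammars which need not be simple deterministic.

A learner may also be helped by well-chosen positive examples. Angluin [1] showed how to learn a finite automaton from membership queries and a sample which exercises every transition. Tajima, Tomita and Wakatsuki [9] extended these representative samples to grammars. They showed that, given one, a polynomial time learner can keep all its hypotheses simple deterministic. With Terada [10], they later dispensed with equivalence queries. That learner eliminates candidate rules by comparing a family of grammars, and relies on an algorithm for deciding their equivalence. Tajima and Kikui [8] studied a MAT learner which is not polynomial in general, and made it polynomial under a special distribution of examples.

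We give a simpler proof of the theorem of [9]. The proof in [9] keeps an observation table, merges nonterminals with equal rows, filters rules through two relations and an inductive notion of validity, and shows that each hypothesis agrees with the table. We need none of these steps, and no algorithm for grammar equivalence. Our only invariant is that every target rule is still a candidate.

Several ingredients are taken from earlier work. Representing a nonterminal by a prefix and a suffix of a positive example, and Lemma 5 below, are due to Ishizaka [5]. Taking all nonterminals from the sample, and choosing one rule arbitrarily for each nonterminal and letter, come from [9]. Elimination from a list of all candidate rules appears in [10]. Tracing an error to a faulty rule goes back to Shapiro [7] and was applied to grammars in [3] and [5]. We locate the error as Rivest and Schapire [6] do for automata, by finding where a truth value changes along a run.

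The simplification comes from Lemma 6. There, a positive counterexample, like a negative one, is made to expose a single rule of the hypothesis which is not a target rule. Hence nothing ever has to be added, merged or split.

## 2. Definitions

### 2.1 Basic Definitions

A context-free grammar $G=(N,\Sigma,P,S)$ is *simple deterministic* if

- every rule has the form $A\to a\beta$ with $A\in N$, $a\in\Sigma$ and $\beta\in N^*$ (we call it an *$(A,a)$-rule*), and
- there is at most one $(A,a)$-rule for each pair $(A,a)$.

It is in *2-standard form* if $|\beta|\le 2$ in every rule. It is *reduced* if every nonterminal occurs in the derivation of some terminal word from $S$. All derivations are taken to be leftmost. For $\alpha\in N^*$, let $L_G(\alpha)=\{w\in\Sigma^*\mid \alpha\Rightarrow^* w\}$. The language $L(G)=L_G(S)$ is called a *simple deterministic language*.

Each derivation step writes one letter, and that letter determines the rule. So, given $\alpha\in N^*$ and $p\in\Sigma^*$, there is at most one $\gamma\in N^*$ with $\alpha\Rightarrow^* p\gamma$. If there is one, then

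$$pv\in L_G(\alpha)\iff v\in L_G(\gamma)\qquad\text{for all } v\in\Sigma^*. \tag{1}$$

The case $\gamma=\varepsilon$ shows that $L_G(\alpha)$ is *prefix-free*: none of its words is a proper prefix of another.

### 2.2 A Representative Sample

**Definition 1** ([9]): Let $G$ be a reduced simple deterministic grammar in 2-standard form. A finite set $Q\subseteq L(G)$ is a *representative sample* of $G$ if each rule of $G$ is used in deriving some word of $Q$. A representative sample of a language is a representative sample of some such grammar for it. □

**Example 2:** The rules $S\to aA$, $A\to aAB$, $A\to b$, $B\to b$ generate $\{a^ib^i\mid i\ge1\}$. The derivation of $aabb$ uses all four, so $\{aabb\}$ is a representative sample. □

## 3. Settings of Queries

Let $L_t$ be the target language. The learner receives $\Sigma$ and a representative sample $Q$ of an unknown grammar $G_t=(N_t,\Sigma,P_t,S_t)$ for $L_t$. It may ask two kinds of queries.

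1. $MEMBER(w)$, for $w\in\Sigma^*$, tells whether $w\in L_t$.
2. $EQUIV(G)$, for a simple deterministic grammar $G$, returns "yes" if $L(G)=L_t$. Otherwise it returns a *counterexample*, a word in exactly one of $L(G)$ and $L_t$.

Let $l_q$ be the greatest length of a word in $Q$, let $l_c$ be the greatest length of a counterexample returned, and put $l=\max\{l_q,l_c\}$.

We may allow hypotheses which are not reduced. If the teacher accepts only reduced grammars, the learner submits (and finally outputs) a copy with the useless nonterminals removed, which takes polynomial time [4]. If the hypothesis generates no word, the learner skips the query and takes any word of $Q$ as the counterexample.

## 4. The Main Result

**Theorem 3** (Theorem 4 of [9]): Given MAT and a representative sample $Q$, a learner can find a simple deterministic grammar for $L_t$ in time polynomial in $|Q|$, $|N_t|$, $|\Sigma|$, $l_q$ and $l_c$. □

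The two lemmas are proved in Sect. 5, and the theorem is deduced in Sect. 7.

## 5. The Learning Algorithm

Figure 1 gives the learner. Its steps and notation are explained below.

```
INPUT : a representative sample Q;
OUTPUT: a simple deterministic grammar for L_t;
begin
  (step 1)
  R := {(p,s) | pms ∈ Q for some m ∈ Σ+};   S := (ε,ε);
  C := {X → aβ | X ∈ R, a ∈ Σ, β ∈ R*, |β| ≤ 2};
  repeat
    (step 2)
    form P_h by choosing any one (X,a)-rule of C,
      for each pair (X,a) for which C has one;
    G_h := (R, Σ, P_h, S);
    if EQUIV(G_h) = yes then output G_h and terminate;
    (step 3)
    compute the run α_0,...,α_k of G_h on the counterexample,
      and its bits t_0,...,t_k;
    if t_(i-1) ≠ t_i for some i then
      delete from C the rule applied in the i-th step of the run
    else
      delete from C one rule of P_h whose right-hand side
        contains the first symbol of α_k;
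  until (forever)
end.
```

**Fig. 1** The learning algorithm.

**(step 1) lists the candidate rules**

The nonterminals of every hypothesis are the pairs in $R$. We attach to each of them a language which depends only on $L_t$.

**Definition 4:** For $X=(p,s)\in R$, put
$$U(X)=\{u\in\Sigma^+\mid pus\in L_t\}.$$
Let $K(X)$ be the set of words in $U(X)$ which have no proper prefix in $U(X)$. For strings over $R$, put $K(X_1\cdots X_j)=K(X_1)\cdots K(X_j)$ and $K(\varepsilon)=\{\varepsilon\}$. □

The learner can decide whether $v\in K(\alpha)$ with at most $|v|$ membership queries. This is trivial for $\alpha=\varepsilon$. For $\alpha=X\gamma$, the only prefix of $v$ which can lie in $K(X)$ is the shortest one in $U(X)$. The learner looks for it by testing the nonempty prefixes in order of length. If there is none, the answer is no. Otherwise the learner removes it from $v$ and continues with $\gamma$.

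**Lemma 5** (after Ishizaka [5]): There is an injection $f:N_t\to R$ such that $f(S_t)=S$ and $K(f(A))=L_{G_t}(A)$ for every $A\in N_t$.

**Proof:** Each $A\in N_t$ occurs in the derivation of a word of $Q$. So we can choose
$$S_t\Rightarrow^* pA\gamma\Rightarrow^* pmz\in Q,\qquad m\in L_{G_t}(A),\quad z\in L_{G_t}(\gamma),$$
where for $A=S_t$ we take $p=\gamma=z=\varepsilon$. Let $s$ be the shortest suffix of $z$ in $L_{G_t}(\gamma)$, and put $f(A)=(p,s)\in R$. Since $p$ determines $A\gamma$, the map $f$ is injective.

Write $U=U(f(A))$. By (1), a nonempty word $u$ lies in $U$ iff $us\in L_{G_t}(A)L_{G_t}(\gamma)$. In particular, $L_{G_t}(A)\subseteq U$.

Conversely, let $u\in U$, and write $us=xy$ with $x\in L_{G_t}(A)$ and $y\in L_{G_t}(\gamma)$. By the choice of $s$, the word $y$ is not a proper suffix of $s$. Hence $x$ is a prefix of $u$.

Thus $L_{G_t}(A)$ is a prefix-free subset of $U$ which contains a prefix of every word of $U$. It therefore consists exactly of the words of $U$ with no proper prefix in $U$. □

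For the analysis, rename each $A\in N_t$ as $f(A)$. Then $N_t\subseteq R$, $S_t=S$, and

$$K(\beta)=L_{G_t}(\beta)\qquad\text{for all }\beta\in N_t^*. \tag{2}$$

Since $G_t$ is in 2-standard form, $P_t\subseteq C$ holds after (step 1).

**(step 2) selects a hypothesis grammar**

Whatever choices are made, $G_h$ is simple deterministic and in 2-standard form. It lacks an $(X,a)$-rule only if $C$ does.

**(step 3) deletes one rule**

Let $w=a_1\cdots a_n$ be the counterexample, and put $v_i=a_{i+1}\cdots a_n$. The *run* of $G_h$ on $w$ is the longest derivation of the form
$$S=\alpha_0\Rightarrow a_1\alpha_1\Rightarrow\cdots\Rightarrow a_1\cdots a_k\alpha_k\qquad(0\le k\le n,\ \alpha_i\in R^*).$$
Thus $w\in L(G_h)$ iff $v_k$ and $\alpha_k$ are both empty. The *bits* of the run are
$$t_i=\begin{cases}1&\text{if } v_i\in K(\alpha_i),\\ 0&\text{otherwise}\end{cases}\qquad(0\le i\le k).$$
By (2), $t_0=1$ iff $w\in L_t$.

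**Lemma 6:** If $P_t\subseteq C$, then (step 3) finds a rule to delete, and this rule is not in $P_t$.

**Proof:** There are two cases.

(A) Suppose that $t_{i-1}\ne t_i$. Let $X\to a_i\beta$ be the rule applied in the $i$-th step, so that $\alpha_{i-1}=X\gamma$ and $\alpha_i=\beta\gamma$ for some $\gamma\in R^*$. If this rule were in $P_t$, then by (2) the words of $K(X)$ beginning with $a_i$ would be exactly those of $a_iK(\beta)$. As $\varepsilon\notin K(X)$, this would give
$$a_iv_i\in K(X)K(\gamma)\iff v_i\in K(\beta)K(\gamma),$$
that is, $t_{i-1}=t_i$. So the rule is not in $P_t$.

(B) Suppose that all the bits are equal. If $w\in L(G_h)$, then $t_k=1$, hence $t_0=1$ and $w\in L_t$, which is impossible for a counterexample. So $w\in L_t-L(G_h)$, and all the bits are 1.

Thus $v_k\in K(\alpha_k)$, and $v_k$ and $\alpha_k$ are not both empty. Since $K(\varepsilon)=\{\varepsilon\}$ and no $K(X)$ contains $\varepsilon$, neither is empty. Let $X$ be the first symbol of $\alpha_k$ and $a$ the first letter of $v_k$. Then $K(X)$ contains a word beginning with $a$.

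The run cannot be extended, so there is no $(X,a)$-rule in $P_h$, hence none in $C$, and hence none in $P_t$. By (2), it follows that $X\notin N_t$. In particular $X\neq S$, so $X$ entered the run through the right-hand side of some rule of $P_h$. No rule containing $X$ belongs to $P_t$. □

## 6. An Example Run

Let $L_t=\{a^ib^i\mid i\ge1\}$ and $Q=\{aabb\}$. The set $R$ contains
$$S=(\varepsilon,\varepsilon),\quad A=(a,\varepsilon),\quad B=(aab,\varepsilon),\quad D=(a,bb).$$
Here $K(S)=L_t$, $K(A)=\{a^{i-1}b^i\mid i\ge1\}$, $K(B)=\{b\}$ and $K(D)=\{a\}$.

To keep the example short, we let the learner make favorable choices. It always chooses $S\to aA$, $A\to b$ and $B\to b$. For each remaining pair $(X,c)$ other than $(A,a)$, it chooses $X\to cD$, so that $D$ derives no terminal word. Only the $(A,a)$-rule varies.

**Round 1.** With $A\to aA$, the hypothesis generates $\{a^ib\mid i\ge1\}$. Suppose that the teacher returns the negative counterexample $aab$. The run is $S,A,A,\varepsilon$, with bits $0,0,1,1$. The bit changes in the second step, so $A\to aA$ is deleted.

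**Round 2.** With $A\to aBB$, the hypothesis generates $\{ab,aabb\}$. Suppose that the teacher returns the positive counterexample $aaabbb$. The run is $S,A,BB,DB,DB,DB,DB$, with bits $1,1,0,0,0,0,0$. So $A\to aBB$ is deleted.

**Round 3.** With $A\to aAB$, the teacher answers "yes". Removing the useless nonterminals leaves the grammar of Example 2.

## 7. The Correctness and the Time Complexity of the Learning Algorithm

**Proof of Theorem 3:** We have $|R|\le|Q|\,l_q^2$, so the initial size of $C$ is
$$M=|\Sigma|\,|R|\,(1+|R|+|R|^2)\le 3\,|\Sigma|\,|Q|^3\,l_q^6 .$$
The inclusion $P_t\subseteq C$ holds initially by Lemma 5. By Lemma 6, each round with a counterexample preserves this inclusion and removes one rule from $C$. Since $P_t$ is nonempty, the learner stops within $M$ rounds. It stops only on the answer "yes", so its output is correct.

A round consists of one scan of $C$, at most one equivalence query, a run of at most $l$ steps, and one deletion. Computing the bits takes at most $\sum_i|v_i|\le l^2$ membership queries, each on a word of length at most $2l$. Hence the total time is polynomial in $|\Sigma|$, $|Q|$, $l_q$ and $l_c$. □

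## 8. Conclusion

We have proved the theorem of [9] with a learner which only deletes rules from a fixed list. It asks at most $M$ equivalence queries and $Ml^2$ membership queries. We have not optimized the polynomial: our bound on equivalence queries is cubic in the number of candidate nonterminals, whereas the bound stated in [9] is quadratic.

The assumption on $Q$ entered only through Lemma 5, which needs just that every *nonterminal* of $G_t$ occurs in the derivation of a sample word. The theorem therefore holds for all such samples, even those which leave some rules unused.
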